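\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Dichotomy for Networks of Stochastic Systems]{A Complexity Dichotomy for Dissipative Networks of Stochastic Systems against $\omega$-Regular Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
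This paper classifies all $\omega$-regular specifications by the cost of approximating their satisfaction probability on large stochastic networks. We consider discrete-time networks under a strict incremental dissipativity condition, with nondegenerate additive Gaussian noise, given eventually periodic inputs, and regions that are unions of polyhedra. The size of a network counts its description and a bound on its conditioning. We introduce a decidable property of specifications, called \emph{erasure stability}. For every fixed erasure-stable specification, a randomized algorithm computes the infinite-horizon satisfaction probability of an affine network within additive error $\varepsilon$, in time polynomial in the size and in $1/\varepsilon$. The same holds for nonlinear networks that admit a polynomial-time sampler of finite-horizon rare events. For every other specification, approximation within some constant is NP-hard, already for affine networks. For specifications that depend only on the order in which regions are visited, the dichotomy holds with one box per region, and the tractable ones are those whose almost surely good prefixes are definable in two-variable first-order logic.
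\end{abstract}

\maketitle

\section{Introduction}

Formal analysis of a network of stochastic systems has two aims. The cost should grow moderately with the number of subsystems, and the computed probability should be close to the true one. Finite abstractions~\cite{APLS08} can be made accurate, but their size is exponential in the dimension. This remains so for recent factored abstractions~\cite{NMSA26}.

Anand, Lavaei and Zamani~\cite{ALZ21} address the first aim for $\omega$-regular specifications. They compose barrier certificates of subsystems through a dissipativity condition, and split a Streett automaton into safety tasks. The outcome is a lower bound whose distance from the true probability is not controlled. As they point out, one half of each Streett pair is ignored. This raises a basic question: on a dissipative network, for which $\omega$-regular specifications can both aims be met by any method?

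Dissipativity makes the state forget its past quickly, but the automaton need not forget. A region that constrains all subsystems at once may be visited only once in exponentially many steps, and the specification may be decided on that time scale. Direct simulation then takes exponential time.

In this paper, we answer the question for strictly incrementally dissipative networks with nondegenerate additive Gaussian noise, given eventually periodic inputs, and regions that are unions of polyhedra. Running times are measured in the description length plus a conditioning parameter. Informally, a specification is \emph{erasure-stable} if erasing some visits from the middle of a long repetitive trace cannot affect the verdict. Theorem~\ref{thm:main} shows the following for each fixed specification.
\begin{itemize}
\item If it is erasure-stable, its probability can be approximated to any additive accuracy in randomized polynomial time on affine networks of arbitrary topology. For nonlinear networks, the problem reduces to sampling rare events over a polynomial horizon.
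\item Otherwise, approximation within some constant is NP-hard, even for affine networks. For specifications in linear temporal logic (LTL), every constant below $1/2$ is hard.
\end{itemize}
In the second case, unless $\mathrm{NP}=\mathrm{coNP}$, no notion of short and efficiently checkable certificate gives tight two-sided bounds. For specifications that depend only on the order of visits, the classification is unchanged when each region is a single product of intervals, and it has a description in two-variable logic (Corollary~\ref{cor:logic}).

{\bf Related Literature.} Supermartingale certificates now handle full Streett conditions~\cite{AGR24}, and they are complete up to an arbitrarily small error on countable Markov chains~\cite{AGIR26}. These results do not bound the size of a certificate polynomially in the dimension. Gaussian integration and rare-event sampling have been applied to high-dimensional linear systems over finite horizons~\cite{AB01,VO17,SSTK22}, at a cost that grows with the horizon. Statistical model checking of unbounded properties~\cite{YCZ10,DHKP17} generates trajectories step by step. We know of no earlier classification of specifications for high-dimensional stochastic systems.

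The closest result in form is due to Barrington, McKenzie, Moore, Tesson and Th\'erien~\cite{BMM00}: satisfiability of programs over a fixed aperiodic monoid is polynomial for monoids in the variety $\mathbf{DA}$, and NP-complete otherwise. That result concerns the existence of a word of polynomial length. Ours concerns the distribution of an exponentially long word, and covers non-aperiodic specifications as well. The variety $\mathbf{DA}$ corresponds to two-variable logic~\cite{TW98,EVW02} and to navigation by next and previous occurrences of letters~\cite{STV01}. Theorem~\ref{thm:eval} adapts the latter idea to erasures, using the stable semigroup~\cite{Str94}.

Our algorithm also uses log-concave sampling~\cite{AK91,LV06}, the Karp--Luby treatment of unions~\cite{KLM89}, the shifting technique~\cite{Bak94}, and lazy generation of huge random objects~\cite{GGN10,BRY20}. Local access to random walks is studied in~\cite{BPR21} for queries asking for the position at a given time. Our queries ask for the time of a rare visit.

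\section{Discrete-Time Stochastic Systems}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_P^2=x^TPx$. The standard Gaussian measure in any dimension is $\gamma$. A \emph{box} is a product of intervals. A \emph{polyhedron} is given by finitely many strict or non-strict rational linear inequalities. The specification is fixed throughout. Constants, and polynomials denoted by $\poly$, may depend on it.

\subsection{Interconnected Systems}
Consider $N$ subsystems
\[
\mathfrak S_i:\quad x_i(k+1)=f_i(x_i(k),w_i(k))+\nu_i(k)+R_i\varsigma_i(k),\qquad y_i(k)=h_i(x_i(k)),
\]
coupled by $[w_1;\dots;w_N]=M[y_1;\dots;y_N]$. The $\varsigma_i(k)$ are independent standard Gaussian vectors, and the $R_i$ are invertible. Any local feedback is included in $f_i$. The external input is a given sequence with $\nu(k+T)=\nu(k)$ for $k\geq k_0$. The interconnection is
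\begin{equation}\label{eq:sys}
\mathfrak S:\quad x(k+1)=f(x(k))+\nu(k)+R\varsigma(k),\qquad x(k)\in\R^n,
\end{equation}
with a given initial state. All numerical data are rational, and $f$ can be evaluated to $t$ bits in time polynomial in $t$ and the input length. The network is \emph{affine} if all $f_i$ and $h_i$ are affine.

We use an incremental and strict form of the compositionality condition of~\cite{ALZ21,AMP16}. It involves an integer $\Lambda\geq2$, the \emph{conditioning parameter}.

\begin{assumption}\label{as:diss}
There are symmetric matrices $P_i$ and $\underline X_i$ with $I\leq P_i\leq\Lambda I$ such that, for all $x_i,x_i',w_i,w_i'$,
\begin{equation}\label{eq:diss}
\|f_i(x_i,w_i)-f_i(x_i',w_i')\|_{P_i}^2\leq(1-\tfrac1\Lambda)\|x_i-x_i'\|_{P_i}^2+d_i^T\underline X_id_i,
\end{equation}
where $d_i=[w_i-w_i';h_i(x_i)-h_i(x_i')]$. Moreover,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}M\\ I\end{bmatrix}^T\underline X^{comp}\begin{bmatrix}M\\ I\end{bmatrix}\leq0,
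\end{equation}
where $\underline X^{comp}$ is the matrix of the form $\sum_i[w_i;y_i]^T\underline X_i[w_i;y_i]$ in the variable $[w;y]$.
\end{assumption}

\subsection{Regions of Interest}
Let $\Sigma$ be a finite set. For each $a\in\Sigma$, a region $X^a\subseteq\R^n$ is given as the union of a nonempty list of polyhedra. Polyhedra in the same list may overlap, but different regions are disjoint. The rest of $\R^n$ is the \emph{background} $X^\bot$. Put $\Gamma=\Sigma\cup\{\bot\}$, and let $L(x)=a$ for $x\in X^a$, $a\in\Gamma$. The \emph{trace} is the word $L(x(0))L(x(1))\cdots$. A \emph{cell} is a listed polyhedron or the background.

\begin{assumption}\label{as:size}
The numbers $\|R\|$, $\|R^{-1}\|$, $\|f(0)\|$, $\|x(0)\|$ and $\|\nu(k)\|$ are at most $\Lambda$, and $\gamma(C)\geq2^{-\Lambda}$ for every cell $C$.
\end{assumption}

From now on, a \emph{network} is a system~\eqref{eq:sys} with regions and a parameter $\Lambda$ satisfying both assumptions. Its \emph{size} $s$ is $\Lambda$ plus the bit length of its description, which lists $\nu(0),\dots,\nu(k_0+T-1)$. Thus a network of size $s$ may have regions whose probability is exponentially small in $s$.

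\section{Class of Specifications}

An $\omega$-regular specification is the language of a deterministic Streett automaton (DSA) $\A$ over $\Gamma$, with states $Q$, initial state $q_0$ and pairs $\langle E_i,F_i\rangle$ of subsets of $Q$. We write $q\cdot u$ for the state reached from $q$ on the word $u$. A set of states is \emph{accepting} if, for every $i$, it misses $E_i$ or meets $F_i$. An infinite word is accepted if the set of states visited infinitely often is accepting.

\begin{problem}\label{prob}
Fix a DSA $\A$. Given a network and $\varepsilon,\beta\in(0,1)$, output a number that, with probability at least $1-\beta$, is within $\varepsilon$ of the probability that $\A$ accepts the trace.
\end{problem}

\subsection{Reduced Automaton}
A \emph{bottom component} of $\A$ is a strongly connected component that no transition leaves. Let $K$ be the set of finite words $u$ such that every bottom component reachable from $q_0\cdot u$ is accepting. By the usual analysis of finite Markov chains~\cite{CY95}, $u\in K$ exactly when $u$ followed by independent uniform letters is accepted almost surely. We call such words \emph{almost surely good prefixes}. In particular, $K$ depends only on the language of $\A$.

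Let $\A^\circ$ be the minimal deterministic finite automaton of $K$. Its states with residual languages $\Gamma^*$ and $\varnothing$, when present, are sinks. We call them $\yes$ and $\no$.

\begin{lemma}\label{lem:horizon}
For every network, the run of $\A^\circ$ on the trace almost surely reaches $\yes$ or $\no$, and $\A$ accepts almost surely in the first case and rejects almost surely in the second. Given $\varepsilon$, one can compute in polynomial time an integer $H\leq2^{\poly(s,1/\varepsilon)}$ such that a sink is reached within $H$ steps with probability at least $1-\varepsilon$.
\end{lemma}

The proof of Lemma~\ref{lem:horizon}, like all subsequent proofs, is given in the Appendix. The reduction to $\A^\circ$ uses both halves of the Streett pairs and loses nothing.

\subsection{Erasure Stability}
Let $[u]$ be the map $q\mapsto q\cdot u$ on the states of $\A^\circ$. These maps form a finite monoid with $[u][v]=[uv]$. An element $e$ is \emph{idempotent} if $ee=e$, and every element has an idempotent power. We write $u'\preceq u$ if $u'$ is obtained from $u$ by replacing some letters with $\bot$. Each replacement is an \emph{erasure}.

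\begin{definition}\label{def:stable}
The specification is \emph{erasure-stable} if
\begin{equation}\label{eq:stable}
[u\,u'\,u]=[u]
\end{equation}
for every nonempty word $u$ such that $[u]$ is idempotent, and every $u'\preceq u$.
\end{definition}

We call a specification \emph{background-blind} if $[\bot]$ is the identity. It is an \emph{itinerary specification} if, in addition, $[aa]=[a]$ for all $a\in\Sigma$. This is the case when acceptance depends only on the order in which regions are visited, with successive visits to the same region merged.

\begin{lemma}\label{lem:stable}
Erasure stability is decidable from $\A$. It suffices to check~\eqref{eq:stable} for words $u'$ obtained by a single erasure. A background-blind specification is erasure-stable if and only if $K$ is definable in $\mathrm{FO}^2[<]$, the first-order logic of finite words with the order relation and two variable names.
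\end{lemma}

By~\cite{EVW02}, $\mathrm{FO}^2[<]$ is equivalent to the temporal logic with the operators ``at some later time'' and ``at some earlier time''.

\begin{example}\label{ex}
Let $\Sigma=\{a,b,c,d\}$, and consider two itinerary specifications.
\begin{itemize}
\item[$\varphi_1$:] Of the regions $a$ and $c$, the one visited last before the first visit to $d$ is $a$.
\item[$\varphi_2$:] Before the first visit to $d$, the state never goes from $a$ to $c$ without visiting $b$ in between.
\end{itemize}
Each reduced automaton has two sinks and a cycle through two other states. The specification $\varphi_1$ is erasure-stable. Indeed, if $u$ contains $d$, it sends every state to a sink. Otherwise $uu'u$ contains no $d$, and its last letter from $\{a,c\}$, if any, is that of $u$. The specification $\varphi_2$ is not erasure-stable: take $u=abc$ and $u'=a\bot c$.
\end{example}

\section{Complexity Dichotomy}

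The algorithm needs the following finite-horizon subroutine.

\begin{definition}\label{def:sampler}
A \emph{window event} of horizon $t$ is specified by at most $t$ triples $(k',k,C)$, where $0\leq k'<k\leq t$ and $C$ is a listed polyhedron. It is the set $G$ of noise sequences $(\varsigma(0),\dots,\varsigma(t-1))$ such that, for each triple, the solution of~\eqref{eq:sys} started from $0$ at time $k'$ lies in $C$ at time $k$.

A \emph{rare-event sampler} for a class of networks receives a network, such an event with $\gamma(G)\geq2^{-t}$, and $\delta\in(0,1)$. In time $\poly(s,t,1/\delta)$ it returns, as requested, one of the following:
\begin{itemize}
\item a number that lies in $[\gamma(G),(1+\delta)\gamma(G)]$ with probability at least $1-\delta$;
\item a point that can be coupled with a sample of $\gamma(\,\cdot\mid G)$ so that the two are within $2^{-t}$ with probability at least $1-\delta$.
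\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sampler}
The class of affine networks has a rare-event sampler.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix an $\omega$-regular specification over $\Gamma$, and consider networks satisfying Assumptions~\ref{as:diss} and~\ref{as:size}.
\begin{enumerate}
\item[(a)] If the specification is erasure-stable, a randomized algorithm solves Problem~\ref{prob} in time $\poly(s,1/\varepsilon,\log(1/\beta))$ on every class of networks with a rare-event sampler. In particular, it does so on all affine networks.
\item[(b)] Otherwise, there is $\varepsilon_0>0$ such that approximating the acceptance probability within $\varepsilon_0$ is NP-hard. This holds for affine networks of scalar subsystems connected in disjoint paths, with $\Lambda$ polynomial in $N$ and with regions that are unions of boxes. For an itinerary specification, one bounded box per region suffices. For an LTL specification, one may take any $\varepsilon_0<1/2$.
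\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:logic}
Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a background-blind specification, Problem~\ref{prob} is solvable in randomized polynomial time on affine networks if and only if $K$ is definable in $\mathrm{FO}^2[<]$. For an itinerary specification, the same equivalence holds when each region is a single box.
\end{corollary}

\begin{corollary}\label{cor:cert}
Suppose $\mathrm{NP}\neq\mathrm{coNP}$, and fix a specification that is not erasure-stable. No sound system of certificates, of polynomial size and checkable in polynomial time, provides for every affine network both a lower and an upper bound within $\varepsilon_0$ of the acceptance probability.
\end{corollary}

\begin{remark}\label{rem:background}
The letter $\bot$ is special because its set is given only as a complement. For example, ``stay in $a$ until $b$'' is not erasure-stable. If the unsafe set is itself listed as a region $c$, the requirement becomes ``visit $b$ before $c$'', which is. The background may then be empty. Part~(a) still applies in that case: if $\bot$ labels a self-loop at every state of $\A$, its proof does not need the lower bound on $\gamma(X^\bot)$.
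\end{remark}

\section{Probability Computation}\label{sec:alg}

The algorithm of Theorem~\ref{thm:main}(a) samples the state of $\A^\circ$ after exponentially many steps without generating the trace. It first reduces the computation of that state to a bounded number of queries, and then samples their answers.

\subsection{Evaluation by Queries}
Fix an integer $D\geq1$, and divide a word into \emph{blocks} $B_1,\dots,B_{H+1}\in\Gamma^D$. Its \emph{frames} are $\Phi_i=B_iB_{i+1}$ for $1\leq i\leq H$. A \emph{query} consists of a pattern $\alpha\in\Gamma^{2D}$, an interval $I\subseteq\{1,\dots,H\}$, and a direction. The answer is the first (or last) index $i\in I$ with $\alpha\preceq\Phi_i$, together with $\Phi_i$, or the statement that there is none. Thus $\bot$ is a wildcard in a pattern. A query can read a given frame, but it cannot search for the background.

\begin{theorem}\label{thm:eval}
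For an erasure-stable specification, there are constants $D$ and $\kappa$ and a deterministic procedure that computes $[B_1\cdots B_H]$ from at most $\kappa$ adaptive queries, for every $H$ and every word. It runs in time $\poly(\log H)$.
\end{theorem}

\subsection{Sampling the Answers}

\begin{theorem}\label{thm:sim}
Fix $D$ and a class of networks with a rare-event sampler. Suppose a deterministic procedure makes at most $\kappa$ adaptive queries on the first $H+1$ blocks of the trace. Then the sequence of answers can be sampled within total variation distance $\varepsilon$ in time $\poly(s,\kappa,\log H,1/\varepsilon)$, apart from the time used by the procedure.
\end{theorem}

The proof cuts the time axis into segments of polynomial length, with a random offset, and ignores the frames near the cuts. A few answers are unlikely to fall there. By dissipativity, the remaining frames of different segments can be treated as independent, which allows us to skip exponentially many segments at once.

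\section{Case Study}

We illustrate the assumptions on an affine variant of the circular building of~\cite{ALZ21}. Fixing the heater inputs at $0.4$ and taking additive noise gives
\[
x_i(k+1)=0.872\,x_i(k)+0.005\,w_i(k)+2.02+0.2\,\varsigma_i(k),\qquad w_i=x_{i-1}+x_{i+1},
\]
with indices modulo $N$. Let $x_i(0)=17$. Since $(p+q)^2\leq1.1p^2+11q^2$, we have
\[
(0.872x+0.005w)^2\leq0.84x^2+(0.0003w^2-0.0012x^2).
\]
Hence~\eqref{eq:diss} holds with $P_i=1$ and $\Lambda\geq7$. Condition~\eqref{eq:lmi} holds for every $N$ because $\|M\|\leq2$.

Take $X^a=[15,16]^N$, $X^b=[17,18]^N$, $X^c=[19,20]^N$ and $X^d=[13,14]^N$. All cells have Gaussian measure $2^{-O(N)}$, so Assumption~\ref{as:size} holds with $\Lambda=O(N)$. Given the past, the next state lies in $X^d$ with probability at most $0.99^N$. Simulating the network until $\varphi_1$ of Example~\ref{ex} is decided therefore takes exponential expected time. By Theorem~\ref{thm:main}(a), the probability of $\varphi_1$ can nevertheless be approximated in time $\poly(N,1/\varepsilon)$. For $\varphi_2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves this on all affine networks with four boxes. The latter is a worst-case statement and does not concern this particular ring.

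\section{Discussion and Conclusion}

\subsection{Discussion}
The results concern a given closed loop, and we do not optimize over control policies. The guarantee in part~(a) is additive and holds with a prescribed confidence. The degree of the polynomial depends on the specification, and we have made no attempt to keep it small. The noise must be additive and nondegenerate, so the multiplicative-noise model of~\cite{ALZ21} is not covered.

Two finer classifications remain open. Our hard instances use eventually periodic inputs, and constant inputs may make more specifications tractable. With one box per region, we have located the boundary only for itinerary specifications.

\subsection{Conclusion}
For affine dissipative networks under Assumptions~\ref{as:diss} and~\ref{as:size}, a single decidable identity separates the $\omega$-regular specifications whose probability can be approximated in randomized polynomial time from those for which this is NP-hard. When the identity holds, the infinite horizon reduces to a polynomial one, also for nonlinear networks. When it fails, some conservatism in efficiently checkable certificates is unavoidable unless $\mathrm{NP}=\mathrm{coNP}$.

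\section{Appendix}

We begin with three estimates. Let $P=\mathsf{diag}(P_1,\dots,P_N)$. Summing~\eqref{eq:diss} and using~\eqref{eq:lmi} gives $\|f(x)-f(x')\|_P^2\leq(1-1/\Lambda)\|x-x'\|_P^2$. Two solutions with the same inputs and noises therefore satisfy
\begin{equation}\label{eq:forget}
\|x(k+j)-x'(k+j)\|\leq\sqrt\Lambda\,e^{-j/(2\Lambda)}\|x(k)-x'(k)\|.
\end{equation}
Also, $\|x(k+1)\|_P\leq(1-\frac1{2\Lambda})\|x(k)\|_P+\Lambda^{3/2}(2+\|\varsigma(k)\|)$, and hence
\begin{equation}\label{eq:moment}
\EE\|x(k)\|\leq7s^3\qquad\text{for all }k.
\end{equation}
Finally, let $\rho\geq14s^3$. The part of any cell in the ball of radius $\rho$ about the origin has Gaussian measure, and thus volume, at least $2^{-\Lambda-1}$. If $\|x(k)\|\leq\rho$, the conditional density of $x(k+1)$ on this ball is at least
\[
(2\pi)^{-n/2}\Lambda^{-n}\exp\big(-\tfrac12\Lambda^2(\rho+\sqrt\Lambda\rho+2\Lambda)^2\big).
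\]
So there is an explicit $\theta(\rho)=2^{-\poly(s,\rho)}$ such that, for every cell $C$ and whenever $\|x(k)\|\leq\rho$,
\begin{equation}\label{eq:steer}
\PP\big\{x(k+1)\in C,\ \|x(k+1)\|\leq\rho\ \big|\ x(0),\dots,x(k)\big\}\geq\theta(\rho).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
There is a nonempty word $w^*$ that, from every state of $\A$, enters a bottom component and visits all its states. To build it, go through the states $q$ in turn, and append to the current word $w$ a word that does this from $q\cdot w$. In the situation of Remark~\ref{rem:background}, choose $w^*$ without $\bot$. After one occurrence of $w^*$, the run of $\A$ is in a bottom component. Then $\A^\circ$ is in $\yes$ if this component is accepting, and in $\no$ otherwise. If $w^*$ occurs infinitely often, this component is exactly the set of states visited infinitely often.

Let $c=|w^*|$, $\rho=28s^3/\varepsilon$ and $J=\lceil2\theta(\rho)^{-c}\ln(2/\varepsilon)\rceil$. Fix $k$, and call $j\in\{0,\dots,J-1\}$ good if $\|x(k+jc)\|\leq\rho$. By~\eqref{eq:moment}, the expected fraction of indices that are not good is at most $\varepsilon/4$. Hence at least half are good with probability at least $1-\varepsilon/2$. By~\eqref{eq:steer}, at a good index the next $c$ letters spell $w^*$ with conditional probability at least $\theta(\rho)^c$. The probability of at least $J/2$ good indices and no success is at most $(1-\theta(\rho)^c)^{J/2}\leq\varepsilon/2$. Taking $k=0$ gives the claim with $H=Jc+1$. Since $k$ and $\varepsilon$ are arbitrary, $w^*$ almost surely occurs infinitely often.
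\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The pairs $([u'],[u])$ with $u'\preceq u$ and $u$ nonempty form the finite semigroup generated by $([a],[a])$ and $([\bot],[a])$ for $a\in\Gamma$. This gives decidability.

Suppose~\eqref{eq:stable} holds for single erasures. Let $e=[u]$ be idempotent, let $[uu'u]=e$, and let $u''$ have one more erasure than $u'$. Then $uu''u$ arises from $uu'u$ by a single erasure, so $e=e[uu''u]e=[uu''u]$. Induction gives~\eqref{eq:stable} in general.

Let $\mathcal M$ be the monoid of all $[u]$, which is the syntactic monoid of $K$. By~\cite{TW98}, in the form given in~\cite{DGK08}, $K$ is definable in $\mathrm{FO}^2[<]$ if and only if $et_1\cdots t_ke=e$ whenever $e$ is idempotent and $e\in\mathcal Mt_j\mathcal M$ for all $j$. Suppose $[\bot]$ is the identity. This condition implies~\eqref{eq:stable}, by taking for the $t_j$ the images of the letters that are not erased. Conversely, write $e=[u_jw_jv_j]$ with $[w_j]=t_j$. Apply~\eqref{eq:stable} to $\bot u_1w_1v_1\cdots u_kw_kv_k$, erasing all $u_j$ and $v_j$.
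\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
We use the following result~\cite{AK91,LV06}. Let a polytope in $\R^d$ be given, with a ball of radius $r_0$ inside it and a ball of radius $r_1$ containing it. Let $g$ be an efficiently computable log-concave function on it with values in $[e^{-b},1]$. Then its integral can be estimated within a factor $1+\delta$ with probability $1-\delta$. The density proportional to $g$ can be sampled within total variation distance $\delta$, up to rounding. The time is polynomial in the input length, $d$, $b$, $\log(r_1/r_0)$, $1/\delta$ and the number of output bits.

For an affine network, $G$ is a polyhedron in $\R^{nt}$ with a description of polynomial length. Since $\gamma(G)\geq2^{-t}$, intersecting it with a centered cube of side $\poly(s,t,1/\delta)$ removes at most a fraction $\delta/10$ of its measure. The intersection has volume at least $2^{-t-1}$. Its inradius is at least its volume divided by its surface area, and the latter is at most that of the cube. So it contains a ball of radius $2^{-\poly(s,t,1/\delta)}$, and linear programming finds one. Apply the cited result to $g(\xi)=e^{-\|\xi\|^2/2}$ with accuracy $\delta/10$, and rescale the estimate to make its error one-sided.
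\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
The sets $\{[u]:u\in\Gamma^j\}$ are the powers of one element in a finite semigroup of subsets. We can therefore choose $D$ so that $S=\{[u]:u\in\Gamma^D\}$ satisfies $SS=S$, and so that $z=[\bot^D]$ is idempotent. A \emph{block word} is a nonempty concatenation of blocks. Its image lies in $S$. For an idempotent $e\in S$, put
\[
N_e=\{t\in S: e\in StS\}.
\]
This set contains $e$. If a product of elements of $S$ lies in $N_e$, then so does each factor.

\emph{Step 1: algebraic identities.} Erasing a whole block with image $e$ gives $eze=e$. Next, let $W_1,\dots,W_k$ be block words with images in $N_e$, and let $W_j'\preceq W_j$. Choose blocks $U_j,V_j$ with $[U_jW_jV_j]=e$. Applying~\eqref{eq:stable} to $U_1W_1V_1\cdots U_kW_kV_k$ gives
\[
e\,z[W_1']z\cdots z[W_k']z\,e=e.
\]
In particular:
\begin{enumerate}
\item[(i)] $eztze=e$ for $t\in N_e$;
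\item[(ii)] $tzt'\in N_e$ for $t,t'\in N_e$;
\item[(iii)] if $W$ is a block word, $[W]\in N_e$ and $W'\preceq W$, then $[W']\in N_e$.
\end{enumerate}

Every $t\in S$ belongs to $SzS$. Indeed, write $t$ as a product of $|S|+2$ elements of $S$. Two of its nonempty proper prefixes have equal products. Hence $t=t'et''$ with $t',t''\in S$ and $e\in S$ idempotent, and $e=eze$. We deduce:
\begin{enumerate}
\item[(iv)] if $C_1,\dots,C_k$ are blocks, $k\geq2$, and $[C_jC_{j+1}]\in N_e$ for all $j<k$, then $[C_1\cdots C_k]\in N_e$.
\end{enumerate}
To see this, write $[C_j]=\lambda_jz\mu_j$ with $\lambda_j,\mu_j\in S$. Then
\[
[C_1\cdots C_k]=\lambda_1\,z\,(\mu_1\lambda_2)\,z\cdots z\,(\mu_{k-1}\lambda_k)\,z\,\mu_k.
\]
Each of $\lambda_1$, $\mu_j\lambda_{j+1}$ and $\mu_k$ is a factor of some $[C_jC_{j+1}]$, so (ii) applies.

\emph{Step 2: the recursion.} The \emph{value} of an interval $I$ is the image of the word $\prod_{i\in I}B_i$. Its \emph{content} is the set of patterns $\alpha$ with $\alpha\preceq\Phi_i$ for some $i\in I$. We compute values by recursion on the size of the content. Only the empty interval has empty content, and its value is the identity.

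Let $I$ be nonempty. Call a subinterval \emph{full} if it has the same content as $I$. With one query per pattern, we find the content of $I$. In the same way we find the shortest full prefix or suffix of any subinterval, or learn that there is none. A shortest full prefix consists of an interval of smaller content followed by one index. Its value thus needs one recursive call and the reading of one frame. The same holds for suffixes.

Put $J=|S||\Gamma|^D+1$, and try to remove $2J$ successive shortest full prefixes from $I$. If this fails, the remainder has smaller content, and we multiply the values of the pieces. If it succeeds, keep the first $J$ pieces and also remove $J$ successive shortest full suffixes from $I$. The two families are disjoint, because pieces $J+1,\dots,2J$ are full.

\emph{Step 3: the middle is irrelevant.} For $1\leq j\leq J$, record the value of the union of the first $j$ pieces, and the block that follows this union. Two records coincide, say for $j<j'$. Let $U$ be the word of the first $j'$ pieces, and let $Y$ be its suffix formed by pieces $j+1,\dots,j'$. Then $[U][Y]=[U]$, and the block following $Y$ equals the first block of $Y$.

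Choose $p\geq2$ with $e=[Y^p]$ idempotent. The pairs of adjacent blocks of $Y^p$ are exactly the frames indexed by pieces $j+1,\dots,j'$. Their images lie in $N_e$. These pieces are full, so each frame indexed by $I$ is obtained from one of these frames by erasures. By (iii), all frames indexed by $I$ have images in $N_e$.

On the right, record the value and the first block of the union of the last $j$ pieces. In the same way we obtain a suffix $V$ and a prefix $Y'$ of $V$, where $[Y'][V]=[V]$ and the block following $Y'$ equals its first block. We also obtain an idempotent $e'=[Y'^{p'}]$ such that all frames indexed by $I$ have images in $N_{e'}$.

Write the word of $I$ as $UZV$, with $Z$ possibly empty. Every pair of adjacent blocks of $Y^pZY'^{p'}$ is a frame indexed by $I$. By (iv), $t=e[Z]e'$ lies in $N_e\cap N_{e'}$, and hence so do $e$ and $e'$. Using $e=eze$ and $e'=e'ze'$, then (i) for $e'$, and then (ii) and (i) for $e$, we get
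\[
t=eztze'=eztz\,(e'zeze')=\big(ez(tze')ze\big)ze'=eze'.
\]
Since $[U]e=[U]$ and $e'[V]=[V]$, it follows that
\[
[UZV]=[U]\,t\,[V]=[U]\,z\,[V].
\]
The right-hand side is known from the records. The recursion has depth at most $|\Gamma|^{2D}$, and each call makes boundedly many queries and recursive calls. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
In this proof, ``polynomial'' means $\poly(s,\kappa,\log H,1/\varepsilon)$.

\emph{Step 1: finite memory.} For an integer $m\geq1$, put $\tilde x(k)=x(k)$ if $k\leq m$. For $k>m$, let $\tilde x(k)$ be the value at time $k$ of the solution started from $0$ at time $k-m$, with the same inputs and noises. By~\eqref{eq:forget} and~\eqref{eq:moment}, $\EE\|x(k)-\tilde x(k)\|\leq7s^4e^{-m/(2\Lambda)}$.

For $k\geq1$, given the noises before time $k-1$, the signed distance from $x(k)$ to a hyperplane is Gaussian with standard deviation at least $1/\Lambda$. At most $s$ hyperplanes define the cells. Hence, for $\zeta>0$,
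\begin{equation}\label{eq:slab}
\PP\{x(k)\text{ is within }\zeta\text{ of one of these hyperplanes}\}\leq s^2\zeta,
\end{equation}
and the same holds for $\tilde x(k)$. Thus $x(k)$ and $\tilde x(k)$ belong to the same cells except with probability $s^2\zeta+7s^4e^{-m/(2\Lambda)}/\zeta$. Let $\theta=\theta(14s^3)$. We choose $\zeta$ and a polynomial $m$ that make this probability at most
\[
\min\Big\{\frac{\varepsilon}{3(H+1)D},\ \frac{\theta^{2D}}{8D}\Big\}.
\]
At a cost of $\varepsilon/3$, we replace the trace by that of $\tilde x$.

By~\eqref{eq:moment} and~\eqref{eq:steer}, $x$ visits any prescribed cells at $2D$ consecutive positive times with probability at least $\theta^{2D}/2$. For $\tilde x$, this probability is therefore at least
\begin{equation}\label{eq:lower}
\theta^{2D}/4=2^{-\poly(s)}.
\end{equation}

\emph{Step 2: independent segments.} The frame $\Phi_i$ now depends only on the noises at the times from $\max\{0,(i-1)D-m\}$ to $(i+1)D-2$, which we call its window. Let $\ell$ be the least multiple of $DT$ with $\ell\geq m+2D+k_0$, and let $J=\lceil3\kappa/\varepsilon\rceil$. Draw $U$ uniformly from $\{1,\dots,J\}$. Cut the time axis just before the times $(U+jJ)\ell$, $j\geq0$. This yields an initial segment followed by \emph{regular} segments of length $J\ell$. A frame belongs to a segment if its window lies in that segment. All other frames are \emph{discarded}.

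Each frame is discarded with probability at most $1/J$. The run of the procedure on the trace of $\tilde x$ is independent of $U$ and returns at most $\kappa$ frames. With probability at least $1-\varepsilon/3$, none of them is discarded. In that case, by induction on the queries, ignoring the discarded frames changes no answer. So we fix $U$ and ignore them from now on.

The noise vectors of the segments are independent. By the choice of $\ell$, the list of frames of a regular segment is the same function of its noise vector $\xi\in\R^{nJ\ell}$ for all regular segments.

Consider a pattern $\alpha$, a frame of a regular segment, and a choice of a listed polyhedron of $X^a$ for each position of $\alpha$ that holds a letter $a\neq\bot$. This determines the event that $\tilde x$ lies in the chosen polyhedra at the corresponding times. Let $G_1,\dots,G_r$ be all these events. Their number is polynomial, since $D$ is fixed. A regular segment has a frame matching $\alpha$ if and only if $\xi$ lies in one of the events associated with $\alpha$.

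By~\eqref{eq:lower}, $\pi_j=\gamma(G_j)\geq\theta^{2D}/4$. Placed in the first regular segment, each $G_j$ is a window event of polynomial horizon. After enlarging that horizon polynomially, the sampler applies to it with any polynomial number of bits of precision. Let $\delta$ be a small number, to be chosen below. Obtain estimates $\hat\pi_j\in[\pi_j,(1+\delta)\pi_j]$. This fails with probability at most $r\delta$, and we condition on success. Renumber so that $\hat\pi_1\leq\dots\leq\hat\pi_r$. Call $j$ \emph{rare} if $\hat\pi_j\leq1/(2r)$. The union $G$ of the events with rare indices satisfies $\gamma(G)\leq1/2$.

\emph{Step 3: an exact representation.} Give each regular segment an independent \emph{ticket}. It equals a rare index $j$ with probability $\hat\pi_j$, and equals $\infty$ with the remaining probability. If the ticket is $j<\infty$, draw a candidate from $\gamma(\,\cdot\mid G_j)$. Keep it as $\xi$ if it lies outside $G_1\cup\dots\cup G_{j-1}$ and an independent coin with success probability $\pi_j/\hat\pi_j$ succeeds. If no candidate is kept, draw $\xi$ from $\gamma(\,\cdot\mid G^c)$.

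Candidates kept with ticket $j$ contribute exactly the restriction of $\gamma$ to $G_j\setminus\bigcup_{i<j}G_i$. Hence $\xi$ has law $\gamma$. Moreover, if $j$ is rare and the ticket exceeds $j$, then $\xi\notin G_1\cup\dots\cup G_j$.

To answer a query $(\alpha,I)$, let $j$ be the largest index of an event associated with $\alpha$. Go through the segments that have frames indexed by $I$, in the requested direction. If $j$ is rare, skip the regular segments whose tickets exceed $j$, since they contain no match. \emph{Open} every other segment: generate and store its noise, unless this was done earlier, and look for a match indexed by $I$. Stop at the first match. This gives the correct answer.

\emph{Step 4: few segments are opened.} Put $b=\lceil\log_2(2rH/\delta)\rceil$ and $n_j=\lceil b/\pi_j\rceil\leq2b/\pi_j$. Among $n_j$ given consecutive regular segments, $G_j$ never occurs with probability at most $2^{-b}$. If $j$ is rare, the number of their tickets that are at most $j$ is binomial with mean at most $n_jr\hat\pi_j\leq4rb$. By the Chernoff bound, it exceeds $24rb$ with probability at most $2^{-b}$. If $j$ is not rare, then $\pi_j\geq1/(4r)$ and $n_j\leq8rb$.

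Take a union bound over $j$ and over the first $H$ starting segments. Except with probability $\delta$, neither of these two failures occurs anywhere. All segments met by a query, apart from the two extreme ones, are regular and have all their frames indexed by $I$. Consequently every query, however it was chosen, opens at most $24rb+2$ segments. We abort if this bound is exceeded.

\emph{Step 5: implementation.} Tickets are generated only when needed. Given all previous searches, the unrevealed tickets are independent, and each is conditioned only on exceeding a known threshold. The threshold is constant on each of polynomially many intervals of segments, because every search for a ticket adds a bounded number of endpoints. On such an interval, the distance to the next ticket at most $j$ is a truncated geometric variable with a known rational parameter, possibly zero. It is sampled by inversion with polynomially many bits. The ticket found is then drawn from its explicit conditional law. We make the total error of these operations at most $\delta$.

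When a segment is opened, we depart from Step~3 in four ways. First, we treat the coin as a success, which is wrong with probability at most $\delta$. Second, we draw the candidate with the sampler, at a cost of $\delta$. Third, we sample $\gamma(\,\cdot\mid G^c)$ by at most $\lceil\log_2(1/\delta)\rceil$ rounds of rejection, at a cost of $\delta$. Fourth, we use finite precision. To bound its effect, note that every exact draw has density at most $4\theta^{-2D}$ with respect to $\gamma$. By~\eqref{eq:slab}, except with probability $\delta$, all the resulting states $\tilde x(k)$, $k\geq1$, stay at distance at least $2^{-\poly}$ from the hyperplanes. By~\eqref{eq:forget}, they are Lipschitz functions of the noise with polynomial constants. So polynomially many bits determine their cells. The rational state $x(0)$ is labelled exactly.

The total error after the cutting is $O(\kappa rb\delta)$. Since $b$ depends only logarithmically on $1/\delta$, an inverse polynomial $\delta$ makes it at most $\varepsilon/3$. All operations then take polynomial time.
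\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $H$ from Lemma~\ref{lem:horizon} with error $\varepsilon/4$. Run the procedure of Theorem~\ref{thm:eval} on answers generated by Theorem~\ref{thm:sim} with error $\varepsilon/4$. Output $1$ if the computed map sends the initial state of $\A^\circ$ to $\yes$. Output $0$ otherwise, or if the run aborts, receives inconsistent answers or exceeds $\kappa$ queries. The mean of this bit is within $\varepsilon/2$ of the acceptance probability. By Hoeffding's inequality, the average of $O(\varepsilon^{-2}\log(2/\beta))$ independent copies solves Problem~\ref{prob}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: words.} By Lemma~\ref{lem:stable}, there is a nonempty word $u$ with $e=[u]$ idempotent, and a word $u'$ obtained from it by a single erasure, such that $e_1=[uu'u]\neq e$. Put $g_0=uuu$ and $g_1=uu'u$. These words differ in one position, the \emph{test position}, where $g_0$ has a letter $a_*\in\Sigma$ and $g_1$ has $\bot$. Note that $ee_1=e_1e=e_1$.

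Choose a state $q$ of $\A^\circ$ with $q\cdot e\neq q\cdot e_1$, and put $p=q\cdot e$. Then $p\cdot e_1\neq p$, and $e$ fixes all states $p\cdot e_1^j$, $j\geq0$. This sequence of states ends in a cycle of some length $d$. The cycle contains a state $p'\neq p$, since otherwise $p\cdot e_1=p$.

Some word $v$ sends $p$ and $p'$ to opposite sinks. Indeed, $K$ is closed under extension, so by minimality some word sends exactly one of them to $\yes$. By the definition of $K$, every other state can reach $\no$. Pad $v$ so that its length is a positive multiple of $|u|$, and let $\bar v$ be the power of $u$ of that length. Finally, let $w_0$ be a nonempty word leading from the initial state to $p$.

The network below first emits $w_0$. In each subsequent period of length $\ell=|g_0|+|v|$, it emits $g_0$ or $g_1$, followed by $\bar v$ or $v$. Outside a negligible event, $g_1$ requires a satisfying assignment of a given formula. The word $v$ is much rarer than any fixed assignment.

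\emph{Step 2: dynamics.} Take a 3-CNF formula with $r$ variables, with no variable repeated in a clause. By adding unused variables, assume that $r$ is large and that there are at most $r$ clauses. Put $\sigma=r^{-5}$. For $0\leq j\leq r$ and $1\leq i<\ell$, define
\begin{gather*}
\chi_{j,0}(k+1)=\varsigma_{j,0}(k),\qquad\chi_{j,i}(k+1)=\chi_{j,i-1}(k)+\sigma\varsigma_{j,i}(k),\\
\chi_{\rm c}(k+1)=\sigma\varsigma_{\rm c}(k),
\end{gather*}
with $\chi(0)=0$. Path $j=0$ is a timer, the other paths carry the variables, and coordinate ${\rm c}$ is a clock. Let $A$ be the matrix of this linear system. The state is $x(k)=\chi(k)+o(k)$ for an eventually periodic offset $o$ specified below. It is realized by $x(0)=o(0)$ and $\nu(k)=o(k+1)-Ao(k)$.

Give subsystem $(j,i)$ its state as output, the weight $P_{j,i}=\ell-i$, and the supply $(\ell-i)w^2-(\ell-i-1)y^2$, omitting the first term if $i=0$. Give the clock weight $1$ and supply $0$. Then~\eqref{eq:diss} holds for $\Lambda\geq\ell$. The supplies sum to zero along each path, which gives~\eqref{eq:lmi}.

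Put $k_0=|w_0|$ and $k_t=k_0+t\ell$. Time $k_t+i$, $0\leq i<\ell$, is \emph{phase} $i$ of \emph{period} $t$. The variables $z_j^t=\chi_{j,0}(k_t)$ are independent standard Gaussians. The \emph{reading} of path $j$ at that phase is $\chi_{j,i}(k_t+i)$. It equals $z_j^t$ plus a Gaussian error of variance $i\sigma^2$. Readings with different $(j,t)$ are independent. A clause is \emph{flagged} at a phase if the readings are at most $1$ for all its positive literals and at least $-1$ for all its negative literals.

\emph{Step 3: regions.} Number the positions of $w_0$ and the $\ell$ phases by $1,\dots,k_0+\ell$. Let the clock offset be the current number, and let all other offsets be zero. For each number $c$, label the slab $\{|x_{\rm c}-c|\leq1/4\}$ as follows.
\begin{itemize}
\item At a position of $w_0$, or of $g_0$ other than the test position, the slab gets the letter at that position.
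\item At the test position, the part where some clause is flagged gets the letter $a_*$. This is a union of one box per clause.
\item At a phase $i\geq|g_0|$, the part with $x_{0,i}\geq r$ gets the corresponding letter of $v$. The rest of the slab gets that of $\bar v$.
\end{itemize}
Add to each region a slab around its own unused positive integer, so that no list is empty. Everything else is background. The regions are disjoint unions of boxes, and every cell has Gaussian measure $2^{-\poly(r)}$. Both assumptions hold with $\Lambda=\poly(r)$.

\emph{Step 4: the gap.} The following analysis needs only $\ell=O(r)$. With probability $1-o(1)$, at all times up to $\exp(r^3)$, all reading errors and $|\chi_{\rm c}|$ are at most $r^{-2}$, and all coordinates of $\chi$ are at most $r^2$ in absolute value. Indeed, each of these bounds fails with probability $\exp(-\Omega(r^4))$.

Let $\tau$ be the first period with $z_0^\tau\geq r-r^{-2}$. It is geometric with parameter $\lambda=\exp(-r^2/2+O(\log r))$. So period $\tau$ ends before time $\exp(r^3)$ with probability $1-o(1)$. The Gaussian hazard rate near $r$ is $O(r)$, and therefore $z_0^\tau\geq r+r^{-2}$ with probability $1-O(1/r)$. Let $\Omega$ be the intersection of these events. On $\Omega$, the trace begins with $w_0$, each period before $\tau$ ends with $\bar v$, and period $\tau$ ends with $v$.

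Let $b_t=1$ if no clause is flagged when tested in period $t$, and $b_t=0$ otherwise. These bits are independent and identically distributed, and independent of $\tau$. On $\Omega$, period $t\leq\tau$ begins with $g_{b_t}$. Hence, with $Z=\sum_{t\leq\tau}b_t$, the automaton reads $v$ from the state $p\cdot e_1^Z$.

Suppose the formula is unsatisfiable. In each period, the assignment given by the signs of $z_1^t,\dots,z_r^t$ violates some clause. On $\Omega$, for $t\leq\tau$, that clause is flagged at every phase. Thus $Z=0$ on $\Omega$, and the sink $p'\cdot v$ is reached with probability $o(1)$.

Suppose the formula is satisfiable. With probability at least $50^{-r}$, the $z_j^t$, $j\geq1$, have the signs of a fixed satisfying assignment and absolute values above $2$. If also the reading errors of the period are below $1$, then $b_t=1$. So $\mu=\PP\{b_t=1\}\geq50^{-r}/2$. The sum $\sum_{t<\tau}b_t$ is geometric with parameter $\lambda/(\lambda+(1-\lambda)\mu)=o(1)$, and it is independent of $b_\tau$. Hence $Z$ tends to infinity in probability and is asymptotically uniform modulo $d$. The sink $p'\cdot v$ is therefore reached with probability at least $1/d-o(1)$.

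By Lemma~\ref{lem:horizon}, the probability of reaching this sink is the acceptance probability or its complement. An approximation within any fixed $\varepsilon_0<1/(2d)$ thus decides satisfiability for large $r$.

For an LTL specification, there is $j$ such that replacing a factor $g^j$ by $g^{j+1}$ never changes acceptance~\cite{DG08}. By the description of $K$ through random continuations, the same holds for membership in $K$. Hence $e_1^j=e_1^{j+1}$ and $d=1$.

\emph{Step 5: one box per region.} For an itinerary specification, replace $\bar v$ by $\bot^{|v|}$, and replace the test position by one phase per clause. Now $\ell=O(r)$. Number the letters of $\Sigma$ by $1,\dots,|\Sigma|$, and give $\bot$ the number $0$. The region numbered $c\geq1$ is the box
\[
\{x:\ |x_{\rm c}-c|\leq1/4,\quad 0\leq x_{j,i}\leq4r^2\ \text{ for all }j,i\}.
\]
The clock offset is the number of the current letter of $w_0$, $g_0$ or $v$, where each clause phase carries $a_*$. Every other coordinate has offset $2r^2$, with the following exceptions. At the phase $i$ of a clause, coordinate $(j,i)$ has offset $4r^2-1$ if variable $j$ occurs positively in it, and offset $1$ if it occurs negatively. At a phase $i$ of $v$, coordinate $(0,i)$ has offset $-r$. Both assumptions again hold with $\Lambda=\poly(r)$.

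On $\Omega$, up to the end of period $\tau$, every coordinate with offset $2r^2$ satisfies its constraint. A clause phase therefore emits $a_*$ if its clause is flagged, and $\bot$ otherwise. A phase of $v$ emits its letter if the timer reading is at least $r$, and $\bot$ otherwise. Since $[\bot]$ is the identity and $[a_*a_*]=[a_*]$, the first part of period $t$ acts as $[g_{b_t}]$. Step~4 applies unchanged.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:logic} and~\ref{cor:cert}]
The first follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:stable}. For the second, apply the certificates to the networks in the preceding proof. For an unsatisfiable formula, one of the two bounds certifies that the sink $p'\cdot v$ is reached with probability at most $\varepsilon_0+o(1)<1/(2d)$. For a satisfiable formula with $r$ large, soundness excludes such a certificate. Unsatisfiability would then be in $\mathrm{NP}$.
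\end{proof}

\end{document}
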